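# EXACT WORST-CASE MODE-LOCKING THRESHOLDS FOR EVERY GROUP OF BENIGN REASONING SHORTCUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BASIL aligns clusters with logical concepts by averaging high-scoring bijections, called elites, and decoding the average by maximum-weight matching. When several bijections are benign, that is, equally valid, their average can decode to an invalid one. We determine how much weight one elite must hold to exclude this failure in the worst case, up to ties. We assume that every elite is benign and that the benign shortcuts form a group. Weight one half always suffices, and the existing analysis shows that any strict lead suffices when benign bijections share no assignment. We compute the threshold for every finite permutation group. It equals one half unless the group belongs to an explicit family of products of wreath products, and three distinct elites witness this lower bound. Within the family, the threshold is zero or $d/(2d+1)$, where $d+2$ or $d+3$ is an odd prime. Failures can also be large. Making BASIL's Large-K relation undirected, for a large prime number of concepts, raises its threshold from zero to one half. Just below that weight, decoding can misassign about half of the clusters.

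## 1 INTRODUCTION

Neuro-symbolic models learn intermediate concepts from the outcomes of logical reasoning. These outcomes often admit unintended concept meanings, known as *reasoning shortcuts* (Marconato et al., 2023). For Abductive Learning, Anonymous (2027) calls a shortcut *benign* if it only permutes concept names, and proposes BASIL to recover the meaning of learned clusters up to such a permutation. Its alignment stage repeatedly samples bijections, averages the best ones into a matrix, and finally returns a maximum-weight matching of that matrix.

Averaging is delicate when several answers are correct, because the matching may take some assignments from one answer and some from another. BASIL counters this through *mode locking*, in which feedback concentrates weight on one benign interpretation. Proposition D.2 of that work shows that very little locking is needed if all elites are benign and no two benign interpretations agree on any cluster: an arbitrarily small lead is enough. Without disjointness, the elementary guarantee asks for half of the weight. Appendix A discusses further related work.

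A small example shows that disjointness matters. Place concepts $0,\dots,4$ on a ring, and let the knowledge base (KB) report whether two concepts are adjacent. Rotations and reflections are benign. Take four copies of the identity, three of $x\mapsto -x$, and three of $x\mapsto x+2$ as elites. All ten are correct, and one interpretation is the strict leader. Yet no benign interpretation has more than 23 agreements with the elites, while the non-benign transposition $(1\ 4)$ has 24.

We define the *locking threshold* of a benign group as the supremum of the leader's weight over all such failures, and we compute it exactly. Our contributions are:

- **The threshold of every group.** Outside an explicit family, the threshold is $1/2$, so knowing that all elites are benign does not improve on the majority bound. We also give its value throughout the family (Section 3).
- **Limits on BASIL's decoding guarantee.** Below the threshold, failure occurs with positive probability for large elite sets. On an undirected Large-K task, we construct mixtures whose decoding error is asymptotically as large as their leader weight allows (Section 4).

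Section 5 applies the formula to concrete KBs. All five tasks on which BASIL was evaluated have threshold zero.

## 2 REVISITING FINAL DECODING

We isolate the last step of BASIL by granting that its search has already found benign interpretations.

**Benign interpretations.** An *interpretation* is a bijection from $k$ clusters to $k$ concepts. A *benign shortcut* is a permutation of the concepts that preserves every reasoning result on the support of the data. We assume that these shortcuts form a group $G\le S_k$. This holds whenever the result depends only on the concept sequence and the support is closed under relabeling. Every group arises this way, from the KB that tests whether a sequence of length $k$ lists the values of an element of $G$. We name each cluster after its true concept, so the benign interpretations are the elements of $G$.

**Decoding.** For $\sigma\in S_k$, let $(A_\sigma)_{x,y}=\mathbb I[\sigma(x)=y]$. Then $\langle A_\sigma,A_g\rangle$ counts the clusters on which $\sigma$ and $g$ agree. Starting from the uniform matrix $\mathbf U$, BASIL updates

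$$\mathbf Q^{(t+1)}=\theta\,\mathbf Q^{(t)}+(1-\eta)\lambda\,\mathbf E^{(t)}+\eta\,\mathbf U,\qquad \theta=(1-\eta)(1-\lambda), \tag{1}$$

where $\lambda\in(0,1]$, $\eta\in(0,1)$, and $\mathbf E^{(t)}$ is a weighted average of the elite matrices in round $t$. After $T$ rounds it returns an *optimum* of $\mathbf Q^{(T)}$, meaning a maximizer of $\langle \mathbf Q^{(T)},A_\sigma\rangle$ over $S_k$.

**Mixtures.** Suppose that every elite is benign, and let $w^{(t)}_g$ be the share of $g$ in round $t$. Multiples of $\mathbf U$ do not affect the optima, so $\mathbf Q^{(T)}$ has the same optima as

$$\mathbf Q_w=\sum_{g\in G}w_gA_g,\qquad w_g=\frac{\sum_{t<T}\theta^{T-1-t}w_g^{(t)}}{\sum_{t<T}\theta^{T-1-t}}. \tag{2}$$

We call any probability vector $w$ on $G$ a *mixture*, and we call $\max_g w_g$ its *leader weight*.

## 3 TAXONOMY OF BENIGN GROUPS

We first define the quantity to be computed and then the group structure that determines it.

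**Definition 1 (Locking Threshold).** A mixture $w$ *fails* if no optimum of $\mathbf Q_w$ belongs to $G$. The *locking threshold* $\Lambda(G)$ is the supremum of the leader weights of failing mixtures. It is zero if no mixture fails.

A failing mixture defeats every tie-breaking rule. Conversely, a tie between $g\in G$ and $\sigma\notin G$ is a linear condition on $w$ that is false when $w_g=1$. Hence, outside finitely many hyperplanes, every optimum of a non-failing mixture is benign. If $w_g\ge1/2$, then $g$ selects a largest entry in each row. Therefore $\Lambda(G)\le 1/2$.

**Definition 2 (Twin Classes).** Let $G_x$ be the stabilizer of concept $x$. The *twin class* of $x$ is $[x]=\{y:G_y=G_x\}$.

The group $G$ permutes the twin classes. Suppose that its $j$-th orbit on classes contains $n_j$ classes, and let $K_j\le S_{n_j}$ be the group induced on them. Choose one class $B_j$ in this orbit, and let $R_j$ be the group induced on $B_j$ by its setwise stabilizer. The group $R_j$ is *semiregular*: only its identity fixes a point.

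Identify each class in the orbit with $B_j$ through an element of $G$. Every element of $G$ then acts on $B_j\times\{1,\dots,n_j\}$ as

$$(x,i)\longmapsto (u_i x,\ \beta(i)),\qquad u_1,\dots,u_{n_j}\in R_j,\quad \beta\in K_j. \tag{3}$$

All maps of this form make up the wreath product $R_j\wr K_j$. Thus $G\le\prod_j R_j\wr K_j$.

**Definition 3 (Separable Group).** The group $G$ is *separable* if $G=\prod_jR_j\wr K_j$ and each $K_j$ is either $S_{n_j}$ or the cyclic group $C_p$ with $p=n_j$ an odd prime.

**Theorem 1 (Exact locking thresholds).** *Let $G$ be any subgroup of $S_k$.*

*(a) If $G$ is not separable, then $\Lambda(G)=1/2$. Failing mixtures of three interpretations have leader weights arbitrarily close to this value.*

*(b) If $G$ is separable, then $\Lambda(G)=d/(2d+1)$ with $d=\max_jd_j$, where*

$$d_j=\begin{cases}0,&K_j=S_{n_j},\\ p-3,&K_j=C_p\text{ with }p\ge5\text{ and }|R_j|=2,\\ p-2,&K_j=C_p\text{ in the remaining cases.}\end{cases} \tag{4}$$

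Appendices B and C prove the two parts. The groups $C_2\wr C_p$ and $C_3\wr C_p$ realize every positive value in Equation (4). The possible thresholds are therefore

$$0,\quad \tfrac13,\quad\tfrac25,\quad\tfrac37,\quad\tfrac49,\quad\tfrac5{11},\quad\tfrac8{17},\quad\tfrac9{19},\quad\dots,\quad\tfrac12 .$$

No group has a threshold strictly between $0$ and $1/3$, and none has threshold $6/13$. The guarantee that a strict lead yields a benign optimum extends exactly to direct products of groups $R\wr S_n$ with $R$ semiregular. The previously known case is a single factor with $n=1$.

The mechanism behind part (a) is a close contest between two interpretations. They differ on a union of cycles, and the matching chooses between them separately on each cycle. A third elite of tiny weight can tip different cycles in different directions. The main work is to show that only separable groups withstand every such perturbation.

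## 4 LIMITS OF FINAL DECODING

We now transfer Theorem 1 to BASIL and measure how far a failed decode can be from the benign set. Appendix D contains both proofs.

### 4.1 The Threshold in BASIL

**Corollary 1 (Best guarantee from the leader weight).** *Suppose that the maximizers of BASIL's logic-consistency score are exactly the elements of $G$. Fix $T\ge1$.*

*(a) If all elites are benign and the mixture in Equation (2) has leader weight above $\Lambda(G)$, then $\mathbf Q^{(T)}$ has a benign optimum.*

*(b) Let $0\le\omega<\Lambda(G)$. For every sufficiently large number of elites per round, the following event has positive probability: all elites are benign, the same interpretation is the strict leader with share above $\omega$ in every round, and the final decode is not benign.*

The probability in part (b) may be very small. The statement excludes any better deterministic guarantee based on the leader weight.

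### 4.2 Large Errors on Undirected Large-K

The Large-K task labels a pair $x\ne y$ in $\mathbb Z_k$ by a random color $\chi(y-x)$, drawn uniformly from $q$ colors. Its benign shortcuts are the rotations.

We define *undirected Large-K* for prime $k\ge5$ and $q\ge2$ by drawing one color for each pair of differences $\{\pm z\}$. As in the original generator, colorings with additional affine symmetries are rejected. The benign group is then $D_k=\{x\mapsto b\pm x\}$. With perfect clusters, the logic-consistency score $s(\sigma)$ is the fraction of ordered pairs whose color $\sigma$ preserves.

**Theorem 2 (Size of the decoding error).**

*(a) For any group and any mixture with leader weight $\omega$, every optimum agrees with some benign interpretation on at least $\omega k$ clusters.*

*(b) Fix $q\ge2$, $\varepsilon>0$, and either $L=2$ or an odd $L\ge3$. For each sufficiently large prime $k$, there is a mixture on $D_k$, independent of the coloring, with leader weight above $1/L-\varepsilon$, all of whose optima $\sigma$ satisfy*

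$$\max_{g\in D_k}\langle A_\sigma,A_g\rangle=\frac kL+O(1),\qquad s(\sigma)\longrightarrow\frac1L+\Big(1-\frac1L\Big)\frac1q .$$

*The convergence is in probability over the coloring as $k\to\infty$.*

Thus the bound in part (a) is asymptotically attained just below each of these weights. The case $L=2$ shows an abrupt transition. Above weight $1/2$, decoding is exact. Arbitrarily close to it from below, about half of the clusters can be wrong under the best benign relabeling. With BASIL's choice $q=8$, the score then tends to $9/16$, although every elite has score one.

## 5 CASE STUDIES

We use Theorem 1 to answer two questions:

**Q1.** *Could BASIL's benchmarks exhibit a failing mixture of benign elites?*

**Q2.** *Do simple KBs have positive thresholds?*

Table 1: Locking thresholds. The first three groups were determined by Anonymous (2027). The last five rows assume full support.

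| Knowledge base | Benign group | $\Lambda$ |
|---|---|---|
| Addition, Decipher, Addition-Half | trivial | $0$ |
| Addition-EvenOdd | $C_2$ | $0$ |
| Large-K | $C_k$ | $0$ |
| Undirected Large-K | $D_k$ | $1/2$ |
| Validity of $x+y\equiv z \pmod{10}$ | $\mathbb Z_{10}^\times$ | $0$ |
| The same rule modulo $k=8$, $12$, or $16$ | $\mathbb Z_k^\times$ | $1/2$ |
| Same category, with $n\ge2$ categories of size $2$ | $C_2\wr S_n$ | $0$ |
| The same rule with categories of size $m\ge3$ | $S_m\wr S_n$ | $1/2$ |
| Signed offset on a ring of $p=3,5,7$ positions, with two symbols per position | $C_2\wr C_p$ | $1/3,\ 2/5,\ 4/9$ |

### 5.1 The Benchmarks All Have Threshold Zero

All five benchmark groups are semiregular, so each has one twin class and threshold zero. The answer to Q1 is no. Mode locking may help the search on these tasks, but they do not test whether it prevents benign elites from being decoded incorrectly.

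### 5.2 Small Changes to the KB Raise the Threshold

The remaining rows answer Q2. For $D_k$, and for $S_m\wr S_n$ with $m\ge3$, the twin classes are singletons. The induced group is neither symmetric nor cyclic, so the threshold is $1/2$. For $C_2\wr S_n$ and $C_2\wr C_p$, the twin classes are the pairs, and Equation (4) applies.

For modular addition, the class of $1$ already contributes a factor of order $|G|$. Separability therefore requires every other class to be fixed pointwise. This holds modulo $10$, where the only other class is $\{0,5\}$. It fails modulo $8$, $12$, and $16$, where $k/4$ has an orbit of size $2<|G|$.

## 6 CONCLUSION

We determined the worst-case mode locking that matching-based decoding requires for every group of benign shortcuts. For benign elites, a strict lead suffices on an explicit family of groups. Every other group needs at least a third of the weight, and every non-separable group needs half.

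Our results do not describe how often BASIL's dynamics reach a failing mixture, and they do not cover benign sets that are not groups. When a benign elite has been sampled and only benign interpretations maximize the score, comparing the decode with the best elite prevents the failure. This safeguard is unavailable when all elites are noisy copies of benign interpretations. Our failing mixtures persist in that setting if the noise only blends the average with $\mathbf U$. Other noise models remain open.

## REPRODUCIBILITY STATEMENT

No result relies on experiments or computer calculations. Appendices B–D give complete proofs and state the published theorems that they use.

## A RELATED WORK

**Reasoning Shortcuts.** The closest work is Anonymous (2027). It observes that a matching can combine assignments from different benign interpretations and introduces the term mode locking. Its Theorem 3 certifies a decode from margins against all non-benign interpretations, while its Proposition D.2 treats disjoint supports.

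Takemura et al. (2026) and Xu (2026) study how automorphism groups organize shortcuts. Van Krieken et al. (2025) show that independent concept distributions rarely represent mixtures of shortcuts. Our question also concerns information lost in marginals, but asks only that they decode to one valid interpretation.

**Medians and Rounding.** The optima of $\mathbf Q_w$ are the weighted Hamming medians of the elites. The bound $\Lambda\le1/2$ is an instance of the majority theorem of location theory (Witzgall, 1964). Thornton (2026) gives an example in which Hungarian rounding leaves an automorphism group.

Compactness of graphs and groups (Tinhofer, 1986; Godsil, 1997) asks when a doubly stochastic relaxation equals the convex hull of a group. Our Lemma C.1 is a Birkhoff-type argument in that tradition. We know of no earlier determination of $\Lambda(G)$ for general groups.

**Permutation Groups.** We take indecomposable elements from Guralnick & Perkinson (2006), who show that they give the edges of a permutation polytope at the identity. Lemma B.1 perturbs the midpoint of such an edge. Cameron (1996) classifies the groups that contain every cycle of each of their elements. Appendix B describes a larger class, whose indecomposable elements may have many cycles, and uses his theorem in its last step.

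## B NON-SEPARABLE GROUPS REQUIRE HALF OF THE WEIGHT

We show that a group without the failures in Theorem 1(a) satisfies a balance condition, and that this condition forces separability.

**Published results.** We use the following facts about finite groups. For the first and third, see Dixon & Mortimer (1996).

1. A primitive group containing a transposition is the full symmetric group (Jordan).
2. A group of odd order is solvable (Feit & Thompson, 1963).
3. A solvable primitive group is a group of affine maps of a vector space over a prime field, and it contains all translations (Galois).
4. A transitive group containing every cycle of each of its elements is the full symmetric group or is cyclic of prime order (Cameron, 1996).

**Cycles and parts.** A *cycle* has length at least two, and we also use the word for its set of points. The *support* of a permutation is the set of points it moves. The support of an element of $G$ is a union of twin classes.

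An element $g\ne\mathrm{id}$ of $G$ is *indecomposable* if no product of a nonempty proper subset of its cycles lies in $G$. If one such product lies in $G$, so does the complementary product. By induction, every element of $G$ is a product of indecomposable elements with disjoint supports. We fix one such factorization and call its factors the *parts* of the element.

For a cycle $c$ and $h\in G$, define the *gain*

$$\Gamma_h(c)=\#\{x\in c:h(x)=c(x)\}-\#\{x\in c:h(x)=x\}.$$

Call $G$ *balanced* if, for every indecomposable $g$ and every $h\in G$, the ratio $\Gamma_h(c)/|c|$ is the same for all cycles $c$ of $g$.

### B.1 Three Elites Test Balance

**Lemma B.1.** *If $G$ is not balanced, it has failing mixtures of three elements with leader weight arbitrarily close to $1/2$.*

*Proof.* Choose $g$ and $h$ that violate balance. Pick $t$ strictly between the least and greatest ratios $\Gamma_h(c)/|c|$ and different from all of them. For small $\delta>0$, set

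$$\mathbf Q=A_{\mathrm{id}}+(1-\delta t)A_g+\delta A_h.$$

At $\delta=0$, the optima are the permutations with $\sigma(x)\in\{x,g(x)\}$ for all $x$. If such a $\sigma$ sends $x$ to $g(x)\ne x$, it cannot fix $g(x)$. These optima are therefore the products of subsets of the cycles of $g$.

For small $\delta>0$, every optimum is still one of these products. Including a cycle $c$ changes the objective by

$$-|c|+(1-\delta t)|c|+\delta\Gamma_h(c)=\delta\big(\Gamma_h(c)-t|c|\big).$$

The unique optimum consists of the cycles whose ratio exceeds $t$. They form a nonempty proper subset, so the optimum is outside $G$. After normalization, the weight of the identity tends to $1/2$ as $\delta\to0$. □

### B.2 Local Consequences of Balance

**Lemma B.2.** *Let $G$ be balanced.*

*(i) If $h\in G$ moves a point in one cycle of an indecomposable element, it moves a point in every cycle of that element.*

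*(ii) If an element of $G$ swaps distinct points $x$ and $y$, then an element of $G$ has support exactly $[x]\cup[y]$.*

*(iii) For every set $\Delta$, the group induced on $\Delta$ by its setwise stabilizer is balanced.*

*Proof.* (i) The ratio $\Gamma_h(c)/|c|$ equals $-1$ exactly when $h$ fixes $c$ pointwise.

(ii) Let $g$ be the part containing $(x\ y)$. Its square fixes this cycle pointwise, so (i) gives $g^2=\mathrm{id}$. For any cycle $(x'\ y')$ of $g$, the gain $\Gamma_h$ is negative exactly when $h$ fixes $x'$ or $y'$. Balance gives

$$G_x\cup G_y=G_{x'}\cup G_{y'}.$$

A subgroup contained in the union of two subgroups is contained in one of them. Thus $G_{x'}$ lies in $G_x$ or $G_y$, and $G_x$ lies in $G_{x'}$ or $G_{y'}$. Since $|G_x|=|G_y|$ and $|G_{x'}|=|G_{y'}|$, all four orders agree. Hence $x'\in[x]\cup[y]$ for every $x'$ moved by $g$. The support is a union of twin classes containing $x$ and $y$, so it equals $[x]\cup[y]$.

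(iii) Let $\bar g$ be indecomposable in the induced group, and choose a preimage that stabilizes $\Delta$. Its parts also stabilize $\Delta$. Their restrictions have disjoint supports and product $\bar g$, so one restriction equals $\bar g$. The cycles of $\bar g$ are thus cycles of one indecomposable element of $G$. Their gains depend only on the restriction of $h$ to $\Delta$, so balance is inherited. □

**Lemma B.3.** *A balanced primitive group is regular or is the full symmetric group on at least three points.*

*Proof.* Let $P$ be balanced, primitive, and not regular. Its twin classes form an invariant partition with more than one class, so they are singletons.

If $|P|$ is even, an involution swaps two points. Lemma B.2(ii) then provides a transposition, and $P$ is symmetric by Fact 1. Its degree is at least three because it is not regular.

Suppose that $|P|$ is odd. By Facts 2 and 3, $P$ is affine over a field of odd prime order. A non-identity affine map fixes at most a third of the points. No two such maps have disjoint supports, so every non-identity element is indecomposable.

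Choose $g\ne\mathrm{id}$ fixing the origin, and a point $x$ with $v=gx-x\ne0$. Let $h$ be translation by $v$. It has no fixed points and agrees with $g$ at $x$, so it has positive gain on the cycle through $x$. By balance it also has positive gain on the cycle through $-x$. Some $y=-g^ix$ therefore satisfies

$$v=gy-y=-g^iv.$$

Thus $g^i$ swaps the distinct points $v$ and $-v$, which contradicts odd order. □

### B.3 From Balance to Separability

**Lemma B.4.** *In a balanced group, all cycles of an indecomposable element meet the same twin classes.*

*Proof.* Let $g$ be indecomposable. Since $g$ permutes twin classes, two of its cycles that meet a common class meet exactly the same classes. Choose $x$ in the support of $g$ with $|G_x|$ as large as possible. It suffices to show that every cycle of $g$ meets $[x]$.

Choose a minimal subgroup $H\le G$ properly containing $G_x$, and put $\Delta=Hx$. The setwise stabilizer of $\Delta$ is $H$, since $f(x)\in Hx$ implies $f\in HG_x=H$. Because $G_x$ is maximal in $H$, the induced group on $\Delta$ is primitive. Lemmas B.2(iii) and B.3 leave two cases.

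**Case 1: the induced group is regular.** Take an element of $H$ that moves $x$, and let $u$ be its part containing the cycle through $x$. This cycle lies in $\Delta$, which $G_x$ fixes pointwise. Lemma B.2(i), applied to $u$, gives $G_x\le G_y$ for every $y$ in the support of $u$.

Now apply Lemma B.2(i) to $g$. Since $u$ moves $x$, every cycle of $g$ contains a point $y$ moved by $u$. Then $G_x\le G_y$, and the choice of $x$ gives $G_x=G_y$.

**Case 2: the induced group is symmetric on at least three points.** Choose distinct $x,y,z\in\Delta$. By Lemma B.2(ii), $G$ has elements with supports

$$[x]\cup[y],\qquad[x]\cup[z],\qquad[y]\cup[z].$$

Let $c$ be the cycle of $g$ through $x$, and suppose that another cycle $c'$ misses $[x]$. By Lemma B.2(i), the first two elements move points of $c'$, so $c'$ meets both $[y]$ and $[z]$. The third element then moves a point of $c'$, and hence a point of $c$. Thus $c$ and $c'$ meet a common class. This forces $c'$ to meet $[x]$, a contradiction. □

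**Proof of Theorem 1(a).** By Lemma B.1 and the bound $\Lambda\le1/2$, it suffices to show that a balanced group $G$ is separable.

Let $f\in G$, and let $S$ be an $f$-invariant union of twin classes. By Lemma B.4, each part of $f$ is supported inside $S$ or outside $S$. Therefore the permutation that equals $f$ on $S$ and fixes all other points belongs to $G$. We apply this observation three times.

First, take $S$ to be the union of the classes in the $j$-th orbit. This shows that $G$ is the direct product of its restrictions to these unions.

Second, take $S$ to be the union of the classes in one cycle of the permutation that $f$ induces on classes. This shows that $K_j$ contains every cycle of each of its elements. By Fact 4, it is symmetric or cyclic of prime order, and $C_2=S_2$.

Third, take $S$ to be one class and let $f$ range over its setwise stabilizer. This shows that $G$ contains a copy of $R_j$ acting on that class alone. The $j$-th restriction thus contains $R_j^{n_j}$ and induces $K_j$, so it equals $R_j\wr K_j$. □

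## C THRESHOLDS OF SEPARABLE GROUPS

We reduce decoding to a matching problem on twin classes and solve that problem for cyclic factors.

### C.1 Reduction to Twin Classes

**Direct products.** Suppose that $G$ is a direct product of groups acting on disjoint sets. Then $\mathbf Q_w$ is nonnegative and block diagonal. Any matching can be made to respect the blocks without losing weight: keep its entries inside the blocks and complete each block arbitrarily.

Hence $w$ fails exactly when its marginal on some factor fails. Passing to a marginal cannot decrease the leader weight. Conversely, a mixture on one factor extends by the identity on the others with the same leader weight. The threshold of a direct product is therefore the largest threshold of its factors.

**One factor.** Let $G=R\wr K$ act on $B\times\{1,\dots,n\}$ as in Equation (3), with $R$ semiregular. Given a mixture, let $f(i,i',u)$ be the total weight of elements with $\beta(i)=i'$ and $u_i=u$. Define

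$$F(i,i')=\max_{u\in R}f(i,i',u),\qquad F(\beta)=\sum_iF(i,\beta(i)).$$

**Lemma C.1.** *The mixture fails if and only if $\max_{\beta\in S_n}F(\beta)>\max_{\beta\in K}F(\beta)$.*

*Proof.* By semiregularity, at most one $u\in R$ sends $x$ to $y$. The entry of $\mathbf Q_w$ at $((x,i),(y,i'))$ is $f(i,i',u)$ for that $u$, and is zero if there is none. The best element of $R\wr S_n$ inducing $\beta$ therefore has weight $|B|F(\beta)$.

For an arbitrary permutation $\sigma$, let $N(i,i')$ be the fraction of class $i$ that it sends into class $i'$. The matrix $N$ is doubly stochastic, so it is a convex combination of permutation matrices (Birkhoff, 1946). Consequently,

$$\langle\mathbf Q_w,A_\sigma\rangle\le|B|\langle F,N\rangle\le|B|\max_{\beta\in S_n}F(\beta).$$

The best weights over all permutations and over $G$ are thus $|B|$ times the two stated maxima. □

In particular, $\Lambda(R\wr S_n)=0$.

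### C.2 Cyclic Factors: Upper Bound

Let $K=C_p$ with $p$ an odd prime, and index the classes by $\mathbb Z_p$. We have $|R|\ge2$, since otherwise all $p$ classes would have the same point stabilizer.

Consider a failing mixture with leader weight $\omega$. Multiplying all elements by the inverse of the leader, we may assume that the leader is the identity. Let $t_s$ be the total weight of elements that rotate the classes by $s$. Then

$$\frac{t_s}{|R|}\le F(i,i+s)\le t_s,\qquad F(i,i)\ge\omega,\qquad\sum_{s\ne0}t_s\le1-\omega. \tag{5}$$

By Lemma C.1, some $\beta\notin C_p$ has a larger value than every rotation. Define

$$\nu_s=\#\{i:\beta(i)=i+s\},\qquad m=p-\nu_0,\qquad e=\max_{s\ne0}\nu_s.$$

Distinct permutations differ in at least two places, so $e\le p-2$. Also $m\ge e+1$. Otherwise all moved points would have the same displacement $s\neq0$. The moved set would then be invariant under adding $s$, making $\beta$ a rotation.

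Comparing $\beta$ with the identity on the $m$ moved points gives

$$(e+1)\omega\le m\omega<\sum_{s\ne0}\nu_st_s\le e(1-\omega). \tag{6}$$

Hence $\omega<e/(2e+1)$. This is the required upper bound unless $|R|=2$, $p\ge5$, and $e=p-2$.

In that case $\beta$ agrees with a rotation by $s\ne0$ except at two points $i,i'$. Its displacements there are $s\pm(i'-i)$, which differ from each other and from $s$. Comparing $\beta$ with this rotation and using Equation (5) gives

$$t_s\le F(i,i+s)+F(i',i'+s)<t_{s+i'-i}+t_{s-i'+i}\le1-t_s.$$

Thus $t_s<1/2$. Every other displacement occurs at most once, so Equation (6) sharpens to

$$(p-1)\omega<(p-3)t_s+1-\omega.$$

Since $p\ge5$, we obtain

$$\omega<\frac{p-1}{2p}\le\frac{p-3}{2p-5},$$

which is the required bound with $d=p-3$.

### C.3 Cyclic Factors: Lower Bound

Fix $1\le e\le p-2$ and nonnegative weights with $\omega+t+t'=1$. Form a mixture with three components:

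- Weight $\omega$ is placed on the identity.
- Weight $t$ is spread uniformly over elements that rotate by $1$ and have $u_0=\dots=u_{e-1}=1$.
- Weight $t'$ is spread uniformly over elements that rotate by $-e$ and have $u_e=1$.

The three rotations are distinct. The cycle $\beta=(0\ 1\ \cdots\ e)$ is not a rotation, and its value is

$$F(\beta)=(p-e-1)\omega+et+t'. \tag{7}$$

The rotations by $0$, $1$, and $-e$ have values

$$p\omega,\qquad et+\frac{(p-e)t}{|R|},\qquad t'+\frac{(p-1)t'}{|R|}. \tag{8}$$

All other rotations have value zero. The mixture fails whenever Equation (7) exceeds all three values in Equation (8).

**Case 1: $|R|\ge3$ and $p\ge5$, or $|R|=2$ and $p\ge7$.** Take $e=d$ from Equation (4), $t=1-\omega$, and $t'=0$. The first comparison holds for $\omega<d/(2d+1)$, and the third is immediate. At $\omega=d/(2d+1)$, the second reads

$$|R|(p-d-1)d>(p-d)(d+1).$$

For $|R|\ge3$ and $d=p-2\ge3$, this follows from $3d>2(d+1)$. For $|R|=2$ and $d=p-3\ge4$, it is $4d>3(d+1)$. By continuity, the mixture fails for all $\omega$ slightly below $d/(2d+1)$.

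**Case 2: $p=3$, or $p=5$ and $|R|=2$.** The claimed thresholds are $1/3$ and $2/5$, and each equals $(p-1)/(2p)$. Take $e=p-2$ and $\omega$ slightly below this value. Then take $t$ slightly below $1/2$, and put $t'=1-\omega-t$.

The first comparison is $(p-2)t+t'>(p-1)\omega$. It holds strictly at $t=1/2$, and hence nearby. The second follows from

$$\omega+t'=1-t>t\ge2t/|R|.$$

The third is $\omega+(p-2)t>(p-1)t'/|R|$. Since $t'$ is close to $1/(2p)$, its right side is below $1/4$, while its left side exceeds $1/2$.

In both cases the leader weight is at least $\omega$, so the lower bounds match Appendix C.2. Together with Appendix C.1, this proves Theorem 1(b). □

## D ANALYSIS OF FINAL DECODING

### D.1 Realizing Failing Mixtures

**Proof of Corollary 1.** Part (a) follows from Equation (2) and Definition 1.

For part (b), failure is an open condition on $w$. For every sufficiently large elite count $r$, there is therefore a failing mixture with entries in $r^{-1}\mathbb Z$ and a strict leader of weight above $\omega$.

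BASIL samples by adding independent Gumbel noise to the scaled logarithms of the entries of $\mathbf Q^{(t)}$, all of which are positive. It returns any prescribed bijection whenever that bijection selects the largest perturbed entry in every row. This event has positive probability.

In each round, prescribe $r$ benign candidates with frequencies $w$, and prescribe all remaining candidates to be non-benign. The benign candidates become the elites. Their scores are equal, so BASIL weights them equally. Thus $w^{(t)}=w$ in every round, and the decode fails by Equation (2). □

### D.2 Undirected Large-K

**The benign group.** Burnside's theorem states that a group of permutations of $\mathbb Z_k$, with $k$ prime, that contains all rotations is either 2-transitive or consists of affine maps (Dixon & Mortimer, 1996). A 2-transitive symmetry group would force a constant coloring, which the generator rejects. An accepted coloring therefore has benign group $D_k$.

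A multiplier other than $\pm1$ moves each of the $(k-1)/2$ classes $\{\pm z\}$. It preserves a random coloring with probability at most $q^{-(k-1)/4}$. Rejection thus has probability at most $kq^{-(k-1)/4}\to0$, so we may prove convergence in probability using independent colors.

**Proof of Theorem 2.** For part (a), let $g_0$ be a leader and $\sigma$ an optimum. Then

$$\max_{g\in G}\langle A_g,A_\sigma\rangle\ge\langle\mathbf Q_w,A_\sigma\rangle\ge\langle\mathbf Q_w,A_{g_0}\rangle\ge\omega k.$$

For part (b), each matrix cell lies on exactly one rotation and one reflection. Distinct elements of $D_k$ agree on at most one point. We construct unnormalized weights with $L$ *heavy* elements and a parameter $0<\delta<1/2$. In both constructions, the normalized leader weight tends to $1/L$ as $\delta\to0$ for fixed $k$.

**Step 1: the construction for $L=2$.** Let $S=\{\pm1,\dots,\pm\lfloor k/4\rfloor\}$. The heavy elements are the identity, with weight $1+\delta$, and $x\mapsto-x$, with weight $1$. For each $x\in S$, give weight $2\delta$ to the rotation by $-2x$.

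The unique maximum of row $x$ is at $-x$ for $x\in S$, and at $x$ otherwise. These cells form a permutation, which is the unique optimum.

**Step 2: the construction for odd $L$.** The heavy elements are the rotations by $2i$ for $|i|\le(L-1)/2$, each with weight $1$. Put $n=\lfloor k/L\rfloor$ and $z_b=bL+(L-1)/2$ for $0\le b<n$. Give weight $\delta$ to each reflection $x\mapsto2z_b-x$.

The cells of weight $1+\delta$ are exactly $(z_b-i,z_b+i)$. They reverse each of the $n$ consecutive blocks of length $L$. Every remaining row has maximum $1$, attained on the diagonal. Some permutation therefore attains all row maxima, so every optimum does. Each optimum reverses these blocks and uses heavy rotations on the fewer than $L$ remaining rows. There are at most $L!$ optima.

**Step 3: agreements.** In either construction, every cell of an optimum $\sigma$ lies on a heavy element, and each heavy element agrees with $\sigma$ on $k/L+O(1)$ points. Every other element of $D_k$ agrees with $\sigma$ on at most $L$ points. This proves the first assertion.

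**Step 4: logic consistency.** A pair $x\ne y$ satisfies $\sigma(y)-\sigma(x)=\pm(y-x)$ exactly when an element of $D_k$, necessarily unique, agrees with $\sigma$ at both points. By Step 3, these pairs form a fraction $1/L+O(1/k)$. Their colors are always preserved. Every other pair has its color preserved with probability $1/q$, so

$$\mathbb E\,s(\sigma)=\frac1L+\Big(1-\frac1L\Big)\frac1q+O(1/k).$$

The events $\chi(z)=\chi(z')$, indexed by unordered pairs of distinct difference classes, are pairwise independent. Each event determines the outcome for at most $4k$ of the $k(k-1)$ ordered pairs. Hence $\operatorname{Var}s(\sigma)\le4/(k-1)$. Chebyshev's inequality and a union bound over the boundedly many optima complete the proof. □
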